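# The Oracle Complexity of Piecewise Smooth Optimization with and without Piecewise Linearization

Claude

*Autonomous unpublished manuscript*

**Keywords** Piecewise smoothness, Piecewise linearization, Oracle complexity, Clarke stationarity, Lower bounds

**Abstract** Let $f$ be a continuous selection of $m$ functions on $\mathbb R^n$ with $L$-Lipschitz gradients, and let $f(0)-\inf f\le\Delta$. We count the evaluations needed to come within distance $\varepsilon/L$ of a point that has a Clarke subgradient of norm at most $\varepsilon$. Put $R=L\Delta/\varepsilon^2\ge1$. We give a deterministic method that needs $O(2^mR)$ evaluations in every dimension. It uses the values of $f$ and the values and gradients of the selection functions, without knowing how the pieces are put together. Conversely, for $m\ge6$, $R\ge Cm^7$ and large dimension, every randomized method needs $\Omega(m^{-7}2^{m/3}R)$ evaluations, even if each one reveals the germs of $f$ and of all selection functions. If each evaluation returns a piecewise linear model with second order error, and these models are minimized globally, then $O(R)$ evaluations suffice for every $m$. In this regime piecewise linearization thus saves a factor $2^{\Theta(m)}$ in the worst-case number of evaluations.

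## 1 Introduction

For smooth objectives the cost of finding a point with gradient norm at most $\varepsilon$ is known. It is of order $R=L\Delta/\varepsilon^2$, uniformly in the dimension [1]. For nonsmooth objectives the natural counterpart is a point *near* one with a small subgradient. Such points can be found at a dimension-free cost for weakly convex functions [3]. For general Lipschitz functions, Kornowski and Shamir [9] showed that the cost is exponential in the dimension. The weaker Goldstein stationarity remains attainable [15], but it does not imply that any nearby point has a small subgradient.

The piecewise smooth (PS) functions of Scholtes [14] are covered by neither the positive result of [3] nor the negative one of [9]. Methods for them usually rely on a formula that tells how the pieces are combined, such as a difference of maxima [13] or an evaluation procedure with absolute values [5,7]. Manifold sampling [10] treats compositions with continuous selections and has Clarke stationary cluster points. A random direction step gives directionally stationary cluster points almost surely [6]. To our knowledge, no dimension-free bound for near-stationarity was known for the whole PS class.

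Fiege, Walther and Griewank [5] minimize PS functions by successive piecewise linearization. They observe that their method LiPsMin is hard to compare with other solvers, because a piecewise linear (PL) model in abs-normal form carries more information than those solvers receive. This leaves two questions. Can PS functions be handled without that information, and how much is it worth? We answer both, up to the constants in the exponents of Tab. 1.

| Information per evaluation | Lower bound | Upper bound |
|---|---|---|
| PL model with second order error | $cR$ | $96R+2$ |
| local data of $f$ and its $m$ selection functions | $c\,m^{-7}2^{m/3}R$ | $25\cdot2^mR$ |
| the same, with gradients of affine rank at most $r$ | $c\,m^{-7}(m/4r)^{r-3}R$ | $26\,m^{r+1}R$ |

Table 1: Worst-case number of evaluations over all dimensions, for $m\ge6$ and $R\ge Cm^7$. The last row assumes $4\le r\le m/3$. The constants $c,C>0$ are absolute.

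The last two rows are the main result. Sect. 3 proves the upper bounds by showing that a family of convex quadratic programs reproduces the decrease of a *global* proximal step on any continuous selection. Neither a kink qualification nor a Lipschitz constant of $f$ enters.

Sect. 4 proves the lower bounds. They hold for randomized methods that see the whole Clarke subdifferential and all directional derivatives, and hence for bundle, quasi-Newton and gradient sampling methods. The exponential factor multiplies $R$, so it cannot be paid once and then forgotten.

Comparing the minimizers of several convex models by their true objective values is an idea of [13]. The passage from small decrease to near-stationarity follows [3,4]. Our hard instances use the hidden channel of [9], the stagewise release of coordinates of [1], and nested intervals in the manner of [11]. The new difficulty is to build arbitrarily many stages from the same $m$ selection functions.

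All bounds count evaluations, not arithmetic operations. In particular, the first row requires the global minimization of PL models with a proximal term, which can be expensive.

## 2 Notation and Background

A function $f:\mathbb R^n\to\mathbb R$ is a *continuous selection* of $f_1,\dots,f_m$ if it is continuous and $f(x)\in\{f_1(x),\dots,f_m(x)\}$ for all $x$. The index $k$ is *active* at $x$ if $f_k(x)=f(x)$. If all $f_k$ are $C^1$, then $f$ is locally Lipschitz and directionally differentiable, and its Clarke subdifferential satisfies

$$\partial f(x)\subset\operatorname{conv}\{\nabla f_k(x):k\text{ active at }x\},\tag{1}$$

see [14, Chap. 4]. One may apply (1) with any family that represents $f$ near $x$. We also use Clarke's rules for minima, smooth summands and smooth changes of variables [2, Chap. 2]. Vector norms are Euclidean and matrix norms are spectral.

The class $\mathcal F(m,r,L,\Delta)$ consists of all continuous selections $(f;f_1,\dots,f_m)$, in all dimensions, such that

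- each $\nabla f_k$ is $L$-Lipschitz on $\mathbb R^n$,
- $f(0)-\inf f\le\Delta$,
- for each $x$, the vectors $\nabla f_1(x),\dots,\nabla f_m(x)$ lie in an affine subspace of dimension at most $r$.

The last condition is void for $r\ge\min\{n,m-1\}$. We write

$$R=\frac{L\Delta}{\varepsilon^2},\qquad N(m,r)=\sum_{i=1}^{r+1}\binom mi\le\min\{2^m-1,\ m^{r+1}\}.$$

A point $x$ is an *$\varepsilon$-solution* if there is an $\hat x$ with

$$\|\hat x-x\|\le\varepsilon/L\qquad\text{and}\qquad\operatorname{dist}(0,\partial f(\hat x))\le\varepsilon .$$

It is a *directional $\varepsilon$-solution* if in addition $f'(\hat x;d)\ge-\varepsilon\|d\|$ for all $d$. Our upper bounds hold for the stronger notion and our lower bounds for the weaker one.

An algorithm knows $n,m,r,L,\Delta,\varepsilon$ and learns about the instance by calling one of the following oracles at points $x$ of its choice.

- The *selection oracle* returns $f(x)$ and all $f_k(x)$ and $\nabla f_k(x)$.
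- The *local oracle* returns the germs at $x$ of $f,f_1,\dots,f_m$. Thus it gives the same answer for two instances exactly when they agree on some neighborhood of $x$. It determines the selection oracle.
- The *linearization oracle* returns a PL function $M_x$ with

$$|f(y)-M_x(y)|\le3L\|y-x\|^2\qquad\text{for all }y.\tag{2}$$

Models with a quadratic error are what algorithmic piecewise linearization provides [5,7]. Proposition 2 shows that (2) can be met on the whole class.

A randomized algorithm is a deterministic one that depends measurably on a random seed. It *succeeds with $J$ calls* if, on each instance, it makes at most $J$ calls and returns an $\varepsilon$-solution with probability at least $2/3$.

## 3 Successive Linearization of the Selection Functions

The following method uses only the selection oracle.

**Algorithm 1 (SelMin)**

SelMin$(L,r,\varepsilon)$ // *Precondition:* $L>0$, $\varepsilon>0$

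Set $x^0=0$. For $i=0,1,2,\dots$

1. Form the tangents $\ell_k(y)=f_k(x^i)+\nabla f_k(x^i)^\top(y-x^i)$ for $k=1,\dots,m$.
2. For each nonempty $T\subset\{1,\dots,m\}$ with $|T|\le r+1$, compute
$$y_T=\arg\min_y\ \max_{k\in T}\ell_k(y)+L\|y-x^i\|^2\tag{3}$$
and call the oracle at $y_T$.
3. Let $x^{i+1}$ be a point $y_T$ with the least value of $f(y_T)+\frac L2\|y_T-x^i\|^2$.
4. If $f(x^i)-f(x^{i+1})\le\varepsilon^2/(24L)$, return $x^i$.

Each problem (3) is equivalent to a convex quadratic program. Most of these models have no relation to $f$, and the algorithm does not know which ones do. The next lemma shows that enough of them are approximate upper bounds. For $L=0$ it is the fact behind the max-min representation of PL functions [12,14].

**Lemma 1** *Let $f$ be a continuous selection of functions $f_k$ with $L$-Lipschitz gradients, and let $T(y)=\{k:f_k(y)\le f(y)\}$. Then for all $y,w\in\mathbb R^n$*

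$$f(w)\le\max_{k\in T(y)}f_k(w)+L\|w-y\|^2.\tag{4}$$

*Proof* For $t\in[0,1]$ put

$$\phi(t)=f(y+t(w-y))-f(y),\qquad\phi_k(t)=f_k(y+t(w-y))-f(y),$$

and let $A=L\|w-y\|^2$. For $t>0$ we have

$$\frac{\phi_k(t)}t=\frac{\phi_k(0)}t+\mu_k(t),\qquad\mu_k(t)=\int_0^1\phi_k'(st)\,ds,$$

and $\mu_k$ is $A/2$-Lipschitz.

An index $k\notin T(y)$ has $\phi_k(0)>0=\phi(0)$, so it is inactive near $t=0$. Hence the largest $t_0\in[0,1]$ at which an index from $T(y)$ is active is positive.

On $(t_0,1]$ the function $\phi(t)/t-At/2$ is a continuous selection of the decreasing functions $\phi_k(t)/t-At/2$ with $k\notin T(y)$. Every index that is active sufficiently close to a given $t$ is active at $t$. So this selection has a nonpositive upper right derivative everywhere and is nonincreasing. By continuity,

$$\phi(1)\le\phi(t_0)/t_0+A/2.$$

Let $k\in T(y)$ be active at $t_0$. Since $\phi_k(0)\le0$ and $t_0\le1$,

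$$\frac{\phi(t_0)}{t_0}=\frac{\phi_k(0)}{t_0}+\mu_k(t_0)\le\phi_k(0)+\mu_k(1)+\frac A2=\phi_k(1)+\frac A2 .$$

Together these give $\phi(1)\le\phi_k(1)+A$. □

*Example 1* Let $f(x_1,x_2)=\max\{0,x_2^2-|x_1|\}$ for $x_2>0$ and $f=0$ otherwise. This is a continuous selection of $0$ and $x_2^2\pm x_1$. For $t>0$ each selection function has the same value at $y=(0,-t)$ and $w=(0,t)$, but $f(y)=0$ and $f(w)=t^2$. Thus $f$ is not a max-min expression in its selection functions, and the quadratic term in (4) cannot be dropped.

### 3.1 The Subproblems and the Global Proximal Step

Fix an iterate $x=x^i$ and write $x^+=x^{i+1}$. The tangents satisfy

$$|f_k(y)-\ell_k(y)|\le\tfrac L2\|y-x\|^2.\tag{5}$$

The point of the next proof is that the strong convexity of (3) pays for the error term in (4).

**Proposition 1** *For every instance in $\mathcal F(m,r,L,\Delta)$ and all $y\in\mathbb R^n$,*

$$f(x^+)+\tfrac L2\|x^+-x\|^2\le f(y)+\tfrac{3L}2\|y-x\|^2.\tag{6}$$

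*Proof* Let $T=T(y)$, which is nonempty. Let $w$ minimize $\Phi=\max_{k\in T}\ell_k+L\|\cdot-x\|^2$. Strong convexity gives $\Phi(w)+L\|w-y\|^2\le\Phi(y)$. By (4) and (5),

$$f(w)+\tfrac L2\|w-x\|^2\le\Phi(w)+L\|w-y\|^2\le\Phi(y)\le f(y)+\tfrac{3L}2\|y-x\|^2 .$$

It remains to show that $w$ is among the points of Step 2. By optimality, $-2L(w-x)$ is a convex combination of the $\nabla f_k(x)$ whose indices $k\in T$ attain the maximum at $w$. By Carathéodory's theorem a set $T'$ of at most $r+1$ such indices suffices. Then $w$ satisfies the optimality condition of (3) for $T'$, so $w=y_{T'}$. □

Lemma 1 also shows that the linearization oracle is well defined.

**Proposition 2** *For every instance in $\mathcal F(m,r,L,\Delta)$ and every $x$ there is a PL function $M_x$ satisfying (2).*

*Proof* For each set $T$ that occurs as some $T(y)$, let $\delta_T$ be the distance function of $\{y:T(y)=T\}$. Define

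$$M_x(y)=\min_T\Big[\max_{k\in T}\ell_k(y)+2L\,\delta_T(x)^2\Big].$$

By (4), $f(y)\le\max_{k\in T}f_k(y)+L\delta_T(y)^2$ for each such $T$. With (5) and $\delta_T(y)^2\le2\delta_T(x)^2+2\|y-x\|^2$ we obtain $f(y)\le M_x(y)+\frac52L\|y-x\|^2$.

For $T=T(y)$ we have $\delta_T(x)\le\|y-x\|$. Hence $M_x(y)\le f(y)+\frac52L\|y-x\|^2$. □

### 3.2 Convergence Results for SelMin

**Lemma 2** *Let $f$ belong to $\mathcal F(m,r,L,\Delta)$ and let $A\ge L$. Suppose that $f(x^+)\le f(y)+A\|y-x\|^2$ for all $y$, and that $f(x)-f(x^+)\le\varepsilon^2/(16A)$. Then $x$ is a directional $\varepsilon$-solution.*

*Proof* Since $f$ is bounded below, $f+2A\|\cdot-x\|^2$ has a global minimizer $\hat x$. Then

$$f(x^+)\le f(\hat x)+A\|\hat x-x\|^2\le f(x)-A\|\hat x-x\|^2,$$

so $\|\hat x-x\|\le\varepsilon/(4A)$. The vector $g=4A(x-\hat x)$ has norm at most $\varepsilon$. Minimality of $\hat x$ gives $g\in\partial f(\hat x)$ and $f'(\hat x;d)\ge g^\top d$ for all $d$. □

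**Theorem 1** *Consider an instance in $\mathcal F(m,r,L,\Delta)$ of any dimension.*

*a) Algorithm 1 returns a directional $\varepsilon$-solution after at most $1+N(m,r)(24R+1)$ calls of the selection oracle.*

*b) If Step 4 is omitted, every cluster point $x^*$ satisfies $f(x^*)\le f(y)+\frac{3L}2\|y-x^*\|^2$ for all $y$. In particular, $f'(x^*;d)\ge0$ for all $d$.*

*c) If these iterates converge to $x^*$, and $f(y)\ge f(x^*)+\mu\|y-x^*\|$ near $x^*$ with $\mu>0$, then the convergence is quadratic.*

*Proof* a) By (6) with $y=x^i$, the values $f(x^i)$ do not increase. Each iteration that does not stop lowers $f$ by more than $\varepsilon^2/(24L)$. So there are at most $24R+1$ iterations, each with $N(m,r)$ calls, and one more call is made at $x^0$. At termination Lemma 2 applies with $A=3L/2$.

b) We have $f(x^*)\le f(x^{i+1})\le f(y)+\frac{3L}2\|y-x^i\|^2$. Pass to the limit along a subsequence converging to $x^*$.

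c) Taking $y=x^*$ in (6) gives $\mu\|x^{i+1}-x^*\|\le\frac{3L}2\|x^i-x^*\|^2$ for large $i$. □

Part c) recovers, without an abs-normal form, the rate that Griewank and Walther [8] proved for successive piecewise linearization at sharp minimizers.

For comparison we record the cost when PL models are available. The upper bound follows the argument for Taylor-like models in [4].

**Proposition 3** *With the linearization oracle, a directional $\varepsilon$-solution can be found on $\mathcal F(m,r,L,\Delta)$ with $96R+2$ calls. For $R$ above an absolute constant, $\Omega(R)$ calls are necessary in sufficiently high dimension.*

*Proof* Let $x^+$ be a global minimizer of $M_x+3L\|\cdot-x\|^2$. This is the step of LiPsMin with a fixed proximal coefficient and an exact inner solver. By (2), $f(x^+)\le f(y)+6L\|y-x\|^2$ for all $y$, and the oracle provides $f(x)=M_x(x)$. Argue as in Theorem 1 a) with $A=6L$.

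For the lower bound take $f_1=\dots=f_m=f$ and let $M_x$ be the tangent. An $\varepsilon$-solution then has $\|\nabla f\|\le2\varepsilon$. By [1, Theorem 2], randomized methods need $\Omega(R)$ calls to find such a point for functions with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$ in high dimension. □

## 4 Lower Bounds

Fix integers $p\ge1$ and $q\ge2$ with

$$m_0:=p(2q-1)+3\le m,$$

and put

$$\rho=\frac1{1000pq},\qquad\gamma=\frac1{500m^2}.$$

Since $pq\le m$, we have $\gamma\le\min\{2\rho,1/(7p^2)\}$. Let $\chi:\mathbb R\to[0,1]$ be a fixed even $C^\infty$ function that equals $1$ on $[0,\frac12]$, vanishes on $[1,\infty)$ and is nonincreasing in between.

We first construct a *lock*, that is, a conical pit with one exit hidden among $q^p$ cones. We then place $K$ locks in series.

### 4.1 A piecewise linear lock

Write $\xi=(y,t)\in\mathbb R^p\times\mathbb R$ and $c_i=-1+2i/q$. A *key* is a vector $\sigma\in\{1,\dots,q\}^p$. Let $\mathcal L_\sigma$ be the set of linear forms

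$$y_k-c_{\sigma_k-1}t\quad(\text{if }\sigma_k>1),\qquad c_{\sigma_k}t-y_k\quad(\text{if }\sigma_k<q),\qquad k=1,\dots,p.$$

Let $C_\sigma$ be the open cone on which $t$ and all these forms are positive. The cones $C_\sigma$ are pairwise disjoint. Define

$$G(\xi)=\max\Big\{y_1,\dots,y_p,-\frac1p\sum_ky_k\Big\}-2t,\qquad E_\sigma(\xi)=2t-3q\min_{\ell\in\mathcal L_\sigma}\ell(\xi),$$

and the convex functions $P=\max\{G,t\}$ and $Q_\sigma=\max\{G,E_\sigma\}$.

For $0<\tau\le\rho$ let $b(\xi)=\tau^3\chi(\|\xi\|^2/\tau^2)$, and for $\tau=0$ let $b=0$. The lock is

$$\Pi_\sigma=\max\big\{G,\ \min\{t,\ E_\sigma-b\}\big\}.\tag{7}$$

For $\tau=0$ it is PL. The small bump $b$ serves to remove the Clarke stationary point at the origin.

All $\Pi_\sigma$ are continuous selections of one list $\omega_1,\dots,\omega_{m_0-1}$ that does not depend on $\sigma$. It consists of the $p+1$ pieces of $G$, the function $t$, and the $2p(q-1)$ functions $2t\pm3q(y_k-c_it)-b$ with $0<i<q$.

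**Lemma 3** *Let $\zeta_\sigma$ be the minimizer of $Q_\sigma+\|\cdot\|^2$.*

*i) $P(\xi)\ge\|\xi\|/(7p^2)$ and $|\Pi_\sigma(\xi)|\le3\|\xi\|$.*

*ii) If $\tau=0$, $\xi\ne0$ and $\xi\notin C_\sigma$, then $\Pi_\sigma=P$ near $\xi$.*

*iii) $Q_\sigma(\zeta_\sigma)\le-1/(8p)$ and $20\rho<\|\zeta_\sigma\|\le3$. If $\|\xi-\zeta_\sigma\|\le10\rho$, then $Q_\sigma(\xi)<0<t$ and $\xi\in C_\sigma$.*

*Proof* i) The maximum in the definition of $G$ is nonnegative. With $\pi=P(\xi)$ this gives $-\pi/2\le t\le\pi$, and that maximum is at most $3\pi$. Hence $|y_k|\le6p\pi$ and $\|\xi\|\le7p^2\pi$. The second bound follows from $G\le\Pi_\sigma\le P$.

ii) The set where $\Pi_\sigma\ne P$ lies in the closed set $Z=\{G\le t,\ E_\sigma\le t\}$. At a nonzero point of $Z$ we have $t=P>0$ and $3q\,\ell\ge t$ for all $\ell\in\mathcal L_\sigma$. So $Z\setminus\{0\}\subset C_\sigma$.

iii) Let $a$ be the point with $t=1$ and $y_k=c_{\sigma_k}-1/q$. Then

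$$Q_\sigma(a)\le-1,\qquad\|a\|^2\le2p.\tag{8}$$

Minimizing along the ray through $a$ gives $Q_\sigma(\zeta_\sigma)+\|\zeta_\sigma\|^2\le-1/(8p)$. Since $Q_\sigma\ge-3\|\cdot\|$, we get $\|\zeta_\sigma\|\le3$.

The function $Q_\sigma$ is $6q$-Lipschitz. Therefore $\|\zeta_\sigma\|\ge1/(48pq)>20\rho$, and $Q_\sigma<0$ within distance $10\rho$ of $\zeta_\sigma$. There $G<0$ forces $t>0$, so these points lie in $Z\setminus\{0\}$. □

To prevent a search in many locks at once, we hide each lock among decoy coordinates. A *block* is a vector $u=(u^1,\dots,u^D)\in(\mathbb R^{p+1})^D$. A *label* is a pair $\lambda=(\nu,\sigma)$ of an index $\nu\in\{1,\dots,D\}$ and a key.

Let $z_\lambda$ be the block with $\nu$-th component $\zeta_\sigma$ and all other components zero. Let $B_\lambda$ be the closed ball of radius $10\rho$ around $z_\lambda$. By Lemma 3 iii), these $Dq^p$ balls are pairwise disjoint. Put

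$$h_\lambda(u)=\Pi_\sigma(u^\nu)+\|u\|^2-11 .$$

**Lemma 4** *There is a $\tau_0\in(0,\rho]$ such that for $0<\tau\le\tau_0$, all $u$ and all $g\in\partial h_\lambda(u)$:*

*i) $g^\top u\ge\Pi_\sigma(u^\nu)+2\|u\|^2$,*

*ii) $g^\top(u-z_\lambda)\ge2\|u-z_\lambda\|^2$ if $u\in B_\lambda$,*

*iii) $\|g\|\ge\min\{2\|u-z_\lambda\|,\ 1/(7p^2)\}$.*

*Proof* Let $\xi=u^\nu$. Each $\omega_k$ is linear or linear minus $b$, and $b\ge0\ge\nabla b(\xi)^\top\xi$. Hence $\nabla\omega_k(\xi)^\top\xi\ge\omega_k(\xi)$. By (1), the $\nu$-th component of $g$ satisfies

$$(g^\nu)^\top\xi\ge\Pi_\sigma(\xi)+2\|\xi\|^2.\tag{9}$$

The other components of $g$ are those of $2u$. This proves i). For the rest we distinguish three cases.

*Case 1: $E_\sigma-b\ge t$ at $\xi$.* Then $\xi\ne0$ because $b(0)>0$, and $\Pi_\sigma(\xi)=P(\xi)$. By (9) and Lemma 3 i), $\|g\|\ge1/(7p^2)$.

*Case 2: $E_\sigma-b<t$ and $\|\xi\|>\tau$.* Near $u$, the function $h_\lambda$ equals $Q_\sigma(u^\nu)+\|u\|^2-11$, which is strongly convex with minimizer $z_\lambda$. So $g^\top(u-z_\lambda)\ge2\|u-z_\lambda\|^2$. By Lemma 3 iii) this case includes all $u\in B_\lambda$.

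*Case 3: $E_\sigma-b<t$ and $\|\xi\|\le\tau$.* Near $\xi$ we have $\Pi_\sigma=\max\{G,E_\sigma-b\}$. By (8), and since $\|\nabla b\|=O(\tau^2)$,

$$(g^\nu)^\top a\le-1+(\|\nabla b(\xi)\|+2\tau)\|a\|\le-\tfrac12$$

for small $\tau$. Thus $\|g\|\ge1/(2\sqrt{2p})\ge1/(7p^2)$. □

### 4.2 Piecewise smooth test problems

Once a lock has been passed, its selection functions must become available for the next one. We therefore end the exit channel in a smooth well,

$$v_\lambda(u)=(1-\kappa)\frac{\|u\|^2}2+\kappa\Big(\frac{\|u-z_\lambda\|^2}{\rho^2}-16\Big),\qquad\kappa=\chi\Big(\frac{\|u-z_\lambda\|^2}{100\rho^2}\Big).$$

Outside $B_\lambda$ we have $v_\lambda=\|u\|^2/2$. For $\|u-z_\lambda\|<7\rho$ we have $\kappa=1$, and for $\|u-z_\lambda\|\ge4\rho$ we have $v_\lambda\ge0$. By Lemma 3, $h_\lambda>-14$ everywhere, while $h_\lambda<-1$ and $v_\lambda\le84$ on $B_\lambda$. Outside $B_\lambda$,

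$$h_\lambda-v_\lambda=\Pi_\sigma(u^\nu)+\tfrac12\|u\|^2-11\ge\tfrac12\|u\|^2-3\|u\|-11.$$

These estimates give three facts.

- **(V1)** $v_\lambda\ge-16$ and $h_\lambda-v_\lambda\ge-98$ everywhere.
- **(V2)** $h_\lambda-v_\lambda>0$ if $\|u-z_\lambda\|\le\rho$ or $\|u\|\ge9$.
- **(V3)** If $v_\lambda(u)<h_\lambda(u)+1$, then either $\|u-z_\lambda\|<4\rho$, or else $u\notin B_\lambda$, $\Pi_\sigma(u^\nu)+\frac12\|u\|^2>10$ and $\|u\|>2$.

Now let $x=(u_1,\dots,u_K)$ consist of $K$ blocks with labels $\lambda_j=(\nu_j,\sigma_j)$. Write $z_j,B_j,h_j,v_j$ for the objects with label $\lambda_j$, and define

$$F(x)=\sum_{j=1}^Kv_j(u_j),\qquad e_j(x)=\frac1{\rho^2}\sum_{i<j}\|u_i-z_i\|^2,$$

$$d_j(x)=h_j(u_j)-v_j(u_j)+400\,e_j(x),$$

$$f=F+\min\{0,d_1,\dots,d_K\}.\tag{10}$$

The term $400e_j$ keeps the $j$-th lock inactive until all earlier blocks are in their wells.

Let $d_{j,k}$ be the smooth function obtained from $d_j$ by replacing $\Pi_{\sigma_j}$ with $\omega_k$. With the cutoffs

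$$\varphi_j=\chi(2e_j)\cdot\Big(1-\chi\Big(\frac{\|u_j-z_j\|^2}{\rho^2}\Big)\Big)\cdot\chi\Big(\frac{\|u_j\|^2}{200}\Big),$$

the selection functions are

$$f_0=F,\qquad f_k=F+\sum_{j=1}^K\varphi_j\,d_{j,k}\quad(k=1,\dots,m_0-1).\tag{11}$$

**Lemma 5** *Let $0\le\tau\le\tau_0$.*

*a) $f$ is a continuous selection of $f_0,\dots,f_{m_0-1}$. At each point their gradients lie in an affine subspace of dimension at most $p+3$. Moreover $F(0)=0$ and $-16K-98\le f\le F$.*

*b) The Hessians of all $f_k$ and all $F+d_{j,k}$ are bounded by $\Lambda=C_0m^3$, where $C_0\ge1$ is absolute. Each of these functions is a quadratic polynomial with diagonal Hessian plus a function whose gradient is bounded uniformly in $\tau$.*

*Proof* a) If $\varphi_j(x)\ne0$, then $\|u_j-z_j\|^2>\rho^2/2$. So $e_i>1/2$ and $\varphi_i(x)=0$ for all $i>j$. Hence at most one cutoff is nonzero at any point.

If $d_j(x)\le0$, then (V1) and (V2) give $e_j\le1/4$, $\|u_j-z_j\|>\rho$ and $\|u_j\|<9$. Thus $\varphi_j(x)=1$. So at most one $d_j(x)$ is nonpositive, and in that case $f(x)=F(x)+d_{j,k}(x)=f_k(x)$ for some $k$. Otherwise $f(x)=f_0(x)$.

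The cutoffs are nonnegative, so $\nabla\varphi_j=0$ wherever $\varphi_j=0$. If $\varphi_j(x)\neq0$, all vectors $\nabla(f_k-f_0)(x)$ lie in the span of $\nabla\varphi_j(x)$, $\nabla d_{j,1}(x)$ and the $p+1$ coordinate directions of $u_j^{\nu_j}$. This proves the bound on the dimension. Finally, $F(0)=0$ because $0\notin B_j$, and the bounds on $f$ follow from (V1).

b) All implied constants here are absolute. The function $v_\lambda-\|\cdot\|^2/2$ is supported in $B_\lambda$, and its derivatives of order $i\le2$ are $O(\rho^{-i})$. The Hessian of $F$ is block diagonal, so it is $O(\rho^{-2})$ regardless of $K$. Furthermore $\|\nabla^2e_j\|\le2\rho^{-2}$, $\|\nabla e_j\|=2\sqrt{e_j}/\rho$ and $\|\nabla^2b\|=O(\tau)$. So the Hessian of $F+d_{j,k}$ is $O(\rho^{-2})$.

On the support of $\varphi_j$ we have $e_j\le1/2$ and $\|u_j\|\le15$. There the derivatives of order $i\le2$ are $O(\rho^{-i})$ for $\varphi_j$ and $O(q\rho^{-i})$ for $d_{j,k}$. Thus $\varphi_jd_{j,k}$ has a bounded gradient and a Hessian of norm $O(q\rho^{-2})=O(m^3)$.

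The open sets $\{\varphi_j\ne0\}$ are disjoint. So the same Hessian bound holds for the sum in (11) on their union, by continuity on its closure, and trivially elsewhere. The last assertion now follows from the formulas. □

**Lemma 6** *Let $0<\tau\le\tau_0$. If $\operatorname{dist}(0,\partial f(x))<\gamma$, then $\|u_j-z_j\|\le\rho$ for all $j$.*

*Proof* Suppose that $j$ is the first index with $\|u_j-z_j\|>\rho$, and let $g\in\partial f(x)$. We show that $\|g\|\ge\gamma$.

We have $d_i(x)>0$ for $i<j$ by (V2), and for $i>j$ by (V1) and $e_i>1$. So $f=\min\{F,F+d_j\}$ near $x$. Hence $g$ is a convex combination of $\nabla F(x)$ and an element of $\partial(F+d_j)(x)$, where $\nabla F(x)$ takes part only if $d_j(x)\ge0$.

In the blocks $i<j$ these two vectors equal $2\rho^{-2}(u_i-z_i)$ and $802\rho^{-2}(u_i-z_i)$. Therefore $\|g\|\ge2\sqrt{e_j}/\rho$, which settles the case $400e_j\ge1$.

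Now let $400e_j<1$. The $j$-th block $g_j$ of $g$ is a convex combination of $\nabla v_j(u_j)$ and an element of $\partial h_j(u_j)$. The first takes part only if $v_j(u_j)<h_j(u_j)+1$. If it does not take part, Lemma 4 iii) gives $\|g_j\|\ge\gamma$. Otherwise (V3) leaves two cases.

If $\|u_j-z_j\|<4\rho$, then $\nabla v_j(u_j)=2\rho^{-2}(u_j-z_j)$. With Lemma 4 ii) we get $g_j^\top(u_j-z_j)\ge2\|u_j-z_j\|^2$, so $\|g_j\|\ge2\rho$.

In the other case $\nabla v_j(u_j)=u_j$. With Lemma 4 i) we get $g_j^\top u_j\ge\|u_j\|^2$, so $\|g_j\|>2$. □

A local oracle called at the vertex $\xi=0$ of a lock would reveal the key. A small random change of coordinates makes the vertex impossible to hit.

**Lemma 7** *For $0<\eta\le1$ there is a random $C^2$ function $\theta:\mathbb R\to\mathbb R$ with the following properties. It equals the identity outside $[-1,1]$, and $\|\theta-\mathrm{id}\|_{C^2}=O(\eta)$. It has a zero $s^*$ whose distribution has no atoms. Near each $s\ne s^*$ it coincides with a member of a fixed countable family of functions.*

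*Proof* Take independent uniform digits $\delta_i\in\{0,1\}$. Put $s_i=\eta\sum_{l\le i}\delta_l8^{-l}$, $s^*=\lim s_i$ and

$$\theta(s)=s-\eta\sum_{i\ge1}\delta_i\,8^{-i}\chi\big(2^i(s-s_i)\big).$$

The $i$-th term has $C^2$ norm $O(\eta2^{-i})$ and is supported in $[-1,1]$. Since $2^i|s^*-s_i|\le1/2$, we have $\theta(s^*)=0$. Distinct digit sequences give distinct $s^*$, so there are no atoms. The supports of the terms shrink to $s^*$. Near $s\ne s^*$ the series is therefore a partial sum, and there are only countably many possible partial sums. □

### 4.3 Performance of local methods and comparison with piecewise linearization

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $p\ge1$ and $q\ge2$ be integers with $p(2q-1)+3\le m$ and $p+3\le r$, and let $R\ge Cm^7$. Then there is a dimension $n\le mR^3$ in which no randomized algorithm with the local oracle succeeds on $\mathcal F(m,r,L,\Delta)$ with fewer than*

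$$c\,m^{-7}q^p\,R$$

*calls.*

*Proof* Put

$$\alpha=\frac{32\Lambda\varepsilon^2}{L\gamma^2},\qquad\beta=\frac{L\gamma}{8\Lambda\varepsilon},\qquad K=\Big\lfloor\frac\Delta{115\,\alpha}\Big\rfloor=\Big\lfloor\frac{\gamma^2R}{3680\,\Lambda}\Big\rfloor,\qquad D=20K^2.$$

For suitable $C$ we have $K\ge1$ and $K=\Omega(m^{-7}R)$. The dimension is $n=KD(p+1)\le mR^3$. It suffices to show that an algorithm with

$$J<K(q^p-1)/2\tag{12}$$

calls does not succeed.

*Step 1: the random instance.* Choose the labels independently and uniformly. Choose $\theta$ independently as in Lemma 7, and let $\Theta:\mathbb R^n\to\mathbb R^n$ apply $\theta$ to every coordinate. The instance is

$$\tilde f(w)=\alpha f(\Theta(\beta w)),\qquad\tilde f_k(w)=\alpha f_k(\Theta(\beta w)),$$

where $\tilde f_0$ is repeated if $m_0<m$. We call $x=\Theta(\beta w)$ the *image* of $w$.

The Hessian of $f_k\circ\Theta$ is $\Theta'(\nabla^2f_k)\Theta'$ plus a diagonal matrix with entries $\theta''\,\partial_if_k$. By Lemma 5 b), $\partial_if_k$ is bounded where the $i$-th coordinate lies in $[-1,1]$. So we can fix $\eta$, independently of $\tau\le\tau_0$, such that

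$$\tfrac12\le\theta'\le2,\qquad F(\Theta(0))\le1,$$

and all functions of Lemma 5 b), composed with $\Theta$, have Hessians bounded by $2\Lambda$.

Since $2\Lambda\alpha\beta^2=L$ and $\alpha(16K+99)\le\Delta$, the instance belongs to $\mathcal F(m,r,L,\Delta)$.

Let $\tau>0$, and let $w$ be an $\varepsilon$-solution with witness $\hat w$. At the image of $\hat w$, the function $f$ has a subgradient of norm at most $2\varepsilon/(\alpha\beta)=\gamma/2$. The images of $w$ and $\hat w$ are at distance at most $2\beta\varepsilon/L\le\rho$. By Lemma 6,

$$\text{the last block of the image of }w\text{ lies in }B_K.\tag{13}$$

*Step 2: no call hits a vertex.* Run the algorithm with $\tau=0$, and fix its seed and the labels. Consider a fixed point $w$. Over all digit sequences for which no coordinate of $\beta w$ equals $s^*$, only countably many answers occur at $w$, by Lemma 7.

By induction, all calls up to and including the first one for which $\beta w$ has a coordinate $s^*$ lie in a countable set that does not depend on the digits. Since $s^*$ has no atoms, such a call has probability zero. As $s^*$ is the only zero of $\theta$, almost surely no image of a call has a zero coordinate.

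*Step 3: reduction to guessing keys.* Keep $\tau=0$. Fix a seed and digits for which the conclusion of Step 2 holds for each of the finitely many choices of labels.

We replace the oracle by a referee who keeps a *level* $l$, initially $1$. Given the image $x$ of a call, the referee forms a guess. It is the key $\sigma$ with $u_l^{\nu_l}\in C_\sigma$, or a fixed key if there is none. If the guess equals $\sigma_l$, the level rises by one and a new guess is formed from the same $x$. This continues until a guess is wrong or $l=K+1$. Call $x$ *lucky* if afterwards $u_j\in B_j$ for some $j>l$. The output of the algorithm is processed in the same way, as call number $J+1$.

If $l=K+1$, the referee returns the true answer. If $l\le K$, the referee computes the answer from (10) and (11) with three changes:

- $v_j$ is replaced by $\|u_j\|^2/2$ for all $j\ge l$;
- $\Pi_{\sigma_l}$ is replaced by $P$, and the middle factor of $\varphi_l$ by $1$;
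- the terms $d_j$ and $\varphi_jd_{j,k}$ with $j>l$ are omitted.

This answer depends on the labels only through $\lambda_1,\dots,\lambda_{l-1}$ and $\nu_l$. On inconsistent answers we let the algorithm continue in any fixed way.

Suppose that $x$ is not lucky and has no zero coordinate. Then the answer is correct. Indeed, the wrong guess shows that $u_l^{\nu_l}\notin C_{\sigma_l}$. By Lemma 3, $\Pi_{\sigma_l}=P$ near this point and $u_l\notin B_l$. Consequently $e_j>100$ for $j>l$, so $d_j>0$ and $\varphi_j=0$ near $x$. None of the three changes therefore affects the germs at $x$. If the refereed run has no lucky call, it coincides with the true run.

We bound two probabilities in the refereed run. As long as the level is below $j$, this run does not depend on $\lambda_j$. The $Dq^p$ balls $B_\lambda$ are disjoint, and $J+1\le Kq^p$. Hence a lucky call occurs with probability at most

$$\frac{(J+1)K}{Dq^p}\le\frac1{20}.$$

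Next, given $\lambda_1,\dots,\lambda_{j-1}$ and $\nu_j$, the guesses at level $j$ follow a fixed sequence until one is right. Delete repetitions and complete this sequence to an ordering of all keys. If level $j$ is never reached, take any fixed ordering. Let $U_j$ be the number of keys that precede $\sigma_j$. Then $U_1,\dots,U_K$ are independent and uniform on $\{0,\dots,q^p-1\}$.

Each call produces at most one wrong guess, and a call that reaches level $K+1$ produces none. So reaching that level requires $\sum_jU_j\le J$. The sum is symmetric about $K(q^p-1)/2$. By (12), this event has probability at most $1/2$.

If the output satisfies (13), then it is lucky or the level has reached $K+1$, because a wrong guess at level $K$ excludes $u_K\in B_K$. Thus for $\tau=0$ the output of the true run satisfies (13) with probability at most $1/2+1/20$.

*Step 4: choice of $\tau$.* By Step 2, almost surely all coordinates of the images of the finitely many calls exceed some positive random number in absolute value. For smaller $\tau$, the bump $b$ changes none of the answers. We can therefore fix $\tau\in(0,\tau_0]$ such that the runs for $\tau$ and for $0$ differ with probability at most $1/20$.

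For this $\tau$, condition (13) is necessary for an $\varepsilon$-solution, and it holds with probability at most $3/5$. Hence on some instance the algorithm returns an $\varepsilon$-solution with probability less than $2/3$. □

**Corollary 1** *Let $m\ge6$ and $R\ge Cm^7$. Let $J^*$ be the least number of calls with which a randomized algorithm can succeed on $\mathcal F(m,r,L,\Delta)$ in every dimension. For the selection oracle and for the local oracle, with an absolute constant $c>0$,*

$$c\,m^{-7}2^{m/3}R\le J^*\le25\cdot2^mR\qquad\text{if }r\ge m-1,$$

$$c\,m^{-7}\Big(\frac m{4r}\Big)^{r-3}R\le J^*\le26\,m^{r+1}R\qquad\text{if }4\le r\le m/3.$$

*The same bounds hold for deterministic algorithms and for directional $\varepsilon$-solutions.*

*Proof* The upper bounds are Theorem 1 a). For the first lower bound apply Theorem 2 with $q=2$ and $p=\lfloor m/3\rfloor-1$. For the second take $p=r-3$ and $q=\lfloor(m-3+p)/(2p)\rfloor$, which is at least $\max\{2,m/(4r)\}$. □

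The gap between Corollary 1 and Proposition 3 is not caused by an unrealistically strong linearization oracle. By (7) and (10), each hard instance is an explicit max-min expression in the transformed functions $F$ and $F+d_{j,k}$. By Step 1, these have $L$-Lipschitz gradients. The rules of [5,7] replace each of them by its tangent, and the resulting model has error at most $\frac L2\|y-x\|^2$. So with the models of algorithmic differentiation and an exact inner solver, $96R+2$ evaluations suffice on these same instances. Such a model describes kinks that are inactive at the base point, including the way they are combined, and this information is absent from the germs.

Finally, the selection oracle cannot be replaced in Theorem 1 by a pure black box. The example uses the fact that the class puts no bound on the slopes.

**Proposition 4** *Let $n=r=2$, $m=5$, $L=4$, $\Delta=3$ and $\varepsilon=10^{-3}$. If the oracle returns only the germ of $f$, then no randomized algorithm succeeds with any finite number $J$ of calls.*

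*Proof* Take $p=D=1$, a large $q$ and a uniform key $\sigma$, and consider $h_{(1,\sigma)}\circ\Theta$. It is a continuous selection of at most five functions. For small $\eta$ and $\tau$ it belongs to the class.

For $\tau>0$, Lemma 4 iii) shows that an $\varepsilon$-solution $w$ satisfies $\|\Theta(w)-\zeta_\sigma\|\le2\varepsilon$. By Lemma 3 iii), $\zeta_\sigma=(y,t)$ lies in $C_\sigma$ and has $t\ge1/16$ and $|y|\le2t$. For two keys served by the same $w$, the ratios $y/t$ therefore differ by at most $192\varepsilon<1/5$. So one output serves at most $q/10+2$ keys.

For $\tau=0$, Step 2 of the last proof and Lemma 3 ii) show that almost surely the answers do not depend on $\sigma$ until the image of a call lies in $C_\sigma$. For a fixed seed and fixed digits this happens for at most $J$ keys. Choosing $\tau$ as in Step 4 bounds the probability of success by $(J+q/10+2)/q+1/20$. This is less than $2/3$ for large $q$. □

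## 5 Conclusion and Outlook

Nearly stationary points of any continuous selection of $m$ functions with $L$-Lipschitz gradients can be found at a cost that does not depend on the dimension, provided the selection functions can be evaluated. No formula for $f$ is needed. For $m\ge6$ and $R\ge Cm^7$ the worst-case number of evaluations is $2^{\Theta(m)}R$, and for fixed affine rank $r$ it is $m^{r+O(1)}R$. Randomization, complete local information and the relaxation from directional to Clarke stationarity do not change these orders. Piecewise linearization with an exact inner solver removes the dependence on $m$ altogether.

Two gaps remain. The base of the exponential lies between $2^{1/3}$ and $2$, and for fixed rank the exponent of $m$ lies between $r-10$ and $r+1$. We have also not addressed the practical side. Algorithm 1 solves all its subproblems in every iteration, and it would be useful to know on which problem classes most of them can be skipped.
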